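\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\tens}[1]{{\mathbf #1}}
\newcommand{\DH}{\tens D^H}
\newcommand{\e}{{\mathbf e}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\dual}[2]{\langle #1 , #2 \rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Absence of local minima in the shape optimization of auxetic materials,
with an explicit family of stationary microstructures}
\author{Claude}
\date{Autonomous unpublished manuscript}
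\maketitle

\begin{abstract}
Auxetic materials can be designed by deforming the holes of a periodically perforated
elastic plane so as to lower the largest of its directional Poisson ratios.
We ask whether this non-convex process can be trapped at a local minimum.
For one smooth hole per cell, it is proven that it cannot. Whatever the lattice, the
isotropic base material and the set of directions, the largest Poisson ratio can be lowered
by an arbitrarily small smooth deformation as soon as it is less than one.
The same is proven for any number of holes, under a non-degeneracy condition on the
boundary stresses; under that condition the effective bulk modulus may even be kept fixed.
Stationary microstructures do exist. Those with one hole are shown to be periodic
quadrature domains, and the sign that rules out a minimum comes from counting the zeros
and poles of a meromorphic function.
A hexagonal family of such domains is constructed, for which all three cellular problems are
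solved in closed form. Its members are local \emph{maximizers} of the smallest Poisson ratio
at fixed bulk modulus. Thus raising the Poisson ratio has traps which lowering it does not have.
\end{abstract}

\noindent Keywords: shape optimization, auxetic materials, periodic homogenization,
second-order optimality conditions, minimax problems, quadrature domains

\section{Introduction}

We study the local minima of a design problem posed by Barbarosie, Lopes and Toader
\cite{BLT}. A periodically perforated plane is given, and the largest of its Poisson ratios
along a set of directions is minimized by moving the boundaries of the holes. The lattice
and the number of holes are fixed, and there is no volume constraint.
The convergence theorem in \cite{BLT} describes a gradient method near a non-degenerate
local minimizer, whereas the computations there drift towards structures that are almost
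cut apart. It is natural to ask whether the problem has any smooth local minimizer at all.

Section~\ref{sec: critical} studies the shapes at which the map from holes to homogenized
tensors fails to be a submersion. At such a shape, the hoop stresses produced by three
independent loads satisfy a homogeneous quadratic relation along the boundary. The leading
term of the second variation then cancels, leaving a multiplication operator plus a compact
one. We find the sign of the multiplying function on part of the boundary
(Theorem~\ref{th: sign}). For one hole, the key fact is that the quadratic relation
propagates from the boundary to the complex potentials in the whole solid.

Section~\ref{sec: auxetic} answers the question. With one hole per cell, there is no smooth
local minimizer with value less than $1$; in particular, there is no auxetic or isotropic one
(Theorem~\ref{th: main}). With several holes we prove this under an additional hypothesis,
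which can be read off the three cellular solutions. We then construct explicit
microstructures (Theorem~\ref{th: family}) which show that the result cannot be obtained from
first derivatives, and that it fails when minimization is replaced by maximization at fixed
bulk modulus.

Section~\ref{sec: conclusion} lists what remains open.

\section{Critical microstructures}
\label{sec: critical}

We identify $\RR^2$ with $\CC$ and fix a lattice $\Lambda$, scaled so that its cell has unit area.
A \emph{design} is a set $\Omega=(\CC/\Lambda)\setminus(T_1\cup\dots\cup T_N)$, where $N\geqslant1$
and the holes $T_j$ are disjoint closed discs, embedded in a $C^\infty$ manner.
We write $\Gamma_j=\partial T_j$ and $\Gamma=\partial\Omega$. The unit tangent $\tau$ leaves the
solid on its left, so that the normal $n=i\tau$ points into the solid. For small
$v\in C^\infty(\Gamma)$, the design $\Omega_v$ is the one bounded by $\{x+v(x)n(x):x\in\Gamma\}$.

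The base material is isotropic, with planar Young modulus $1$ and planar Poisson ratio
$\nu_0\in(-1,1)$. The space of real symmetric $2\times2$ matrices is denoted by $\Sym$, and the
orthogonal projection onto the trace-free ones by $\Pi$. A \emph{tensor} is a symmetric operator
on $\Sym$. The homogenized compliance tensor is $\DH$, and $\tens R$ is the tensor with
$\dual{\tens RA}{A}=\det A$. A symmetric bilinear form $Q$ on $\Sym$ acts linearly on tensors
by $Q[x\otimes x]=Q(x,x)$. It is extended bilinearly to complex arguments.

Background on the cellular problem and on shape derivatives is given, with proofs, in
Appendices~\ref{sec: cell} and~\ref{sec: derivatives}.

\subsection{Multipliers and the second variation}

Let $\sigma_A$ be the periodic stress field produced by the macroscopic stress $A\in\Sym$, and let
$h_A=\tr\sigma_A$. This function is harmonic, and on $\Gamma$ it is the hoop stress. Define
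$h:\overline\Omega\to\Sym$ by $\dual{h}{A}=h_A$. It does not depend on $\nu_0$, and
\begin{equation}\label{eq: DH}
\DH=\tens G-2(1+\nu_0)\,\tens R,\qquad \tens G=\int_\Omega h\otimes h .
\end{equation}
This is the invariance property of \cite{CLM,DSGT}. The derivative of $v\mapsto\tens G(\Omega_v)$
at $0$ is
\begin{equation}\label{eq: first}
\tens G'(v)=\int_\Gamma h\otimes h\;v\,ds .
\end{equation}

\begin{definition}
A \emph{multiplier} of $\Omega$ is a symmetric bilinear form $Q$ on $\Sym$ such that $Q(h,h)=0$
on $\Gamma$. The design is \emph{critical} if it has a non-zero multiplier. To a multiplier we
associate the function
\[ m=Q(h,\partial_nh)\quad\text{on }\Gamma . \]
\end{definition}

By \eqref{eq: first}, a tensor $\tens B$ belongs to the range of $\tens G'$ if and only if
$Q[\tens B]=0$ for every multiplier $Q$. The next statement is proven in
Appendix~\ref{sec: derivatives}.

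\begin{proposition}\label{prop: second}
If $Q$ is a multiplier, then
\[ \E(v):=\frac12\,\frac{d^2}{dt^2}\Big|_{t=0}Q[\tens G(\Omega_{tv})]
   =\int_\Gamma\bigl(m\,v^2+v\,Lv\bigr)\,ds, \]
where $L$ is a compact self-adjoint operator on $L^2(\Gamma)$.
\end{proposition}

\begin{corollary}\label{cor: negative}
If $m<0$ somewhere, there is $v\in C^\infty(\Gamma)$ with $\tens G'(v)=0$ and $\E(v)<0$.
\end{corollary}

\begin{proof}
Take an arc on which $m\leqslant-\epsilon<0$. The smooth functions supported there and
annihilated by $\tens G'$ form an infinite-dimensional space. Along an orthonormal sequence in
this space, $Lv\to0$, and so $\limsup\E(v)\leqslant-\epsilon$.
\end{proof}

\begin{remark}
Second shape derivatives of homogenized coefficients are computed in \cite{DH} for conduction
and in \cite{SP} for elasticity. For a single load, the second variation of the energy is
dominated by an operator of order one, which is responsible for the instability of stressed
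surfaces \cite{AT}. Its coefficient is here proportional to $Q(h,h)$, and therefore vanishes.
\end{remark}

\subsection{The sign of the second variation}

For several holes we shall use the following open condition.
\begin{itemize}
\item[(H)] The function $h$ does not vanish on $\Gamma$, and $h(\Gamma_j)$ spans $\Sym$ for at
least one $j$.
\end{itemize}
In mechanical terms, every boundary point is stressed by some load, and there is a hole whose
boundary is stressed somewhere by every non-zero load.

\begin{theorem}\label{th: sign}
Suppose that $N=1$ or that \textup{(H)} holds, and let $Q\neq0$ be a multiplier.
\begin{itemize}
\item[(i)] The form $Q$ is non-degenerate and indefinite, and every multiplier is a multiple
of $Q$. In particular, $\tens G'$ has rank five.
\item[(ii)] If $Q$ has signature $(+,+,-)$, $N=1$, and $Q(h,h)<0$ at some point of $\Omega$, then
$\int_\Gamma m\,ds<0$.
\item[(iii)] If $Q$ has signature $(+,+,-)$ and \textup{(H)} holds, then $m<0$ somewhere on $\Gamma$.
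\end{itemize}
\end{theorem}

The proof uses the complex form of the cellular problem. By Lemma~\ref{lem: complex} in
Appendix~\ref{sec: cell}, there are functions $\Phi=h+ir$ and $M$, smooth on $\overline\Omega$ with
values in $\Sym\otimes\CC$, such that
\begin{equation}\label{eq: system}
\bar\partial\Phi=0,\quad\bar\partial M=\Phi'\quad\text{in }\Omega,\qquad
M=-2\bar\tau^2\re\Phi\quad\text{on }\Gamma,\qquad
\int_{\Gamma_j}\Phi\,dz=0\quad\text{for all }j .
\end{equation}
An imaginary constant may be added to $\Phi$. The Cauchy--Riemann equations give
\begin{equation}\label{eq: CR}
\tau\,\Phi'=\partial_s\Phi=\partial_sh-i\,\partial_nh\quad\text{on }\Gamma,
\qquad\text{hence}\qquad\int_{\Gamma_j}\partial_nh\,ds=0 .
\end{equation}
A \emph{boundary chart} is a conformal map $z(\zeta)$ from a half-disc into $\Omega$ which sends
the diameter into $\Gamma$. By Kellogg's theorem it is smooth up to the diameter, with
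non-vanishing derivative.

We need two auxiliary results. The first one, in the spirit of Hopf's holomorphic differential,
replaces analyticity of the boundary, which is not assumed.

\begin{lemma}\label{lem: dichotomy}
Let $N$ be arbitrary and let $Q$ be a multiplier with $m\not\equiv0$. Let
$f,g\in C^\infty(\Gamma)$ satisfy $fg=0$ and $|m|\leqslant C(|f|+|g|)$. Then, on each $\Gamma_j$,
one of the functions $f,g$ vanishes identically.
\end{lemma}

\begin{proof}
Put $\mathcal D=Q(\Phi',M)^2-Q(\Phi',\Phi')\,Q(M,M)$. Since $\bar\partial M=\Phi'$, we have
$\bar\partial\mathcal D=0$. On $\Gamma$ there holds $Q(h,h)=Q(h,\partial_sh)=0$, so
\eqref{eq: system} and \eqref{eq: CR} give $Q(M,M)=0$ and $Q(\Phi',M)=2i\bar\tau^3m$. Therefore
\[ \mathcal D\,\tau^6=-4m^2\quad\text{on }\Gamma . \]
In a boundary chart, $\mathcal D\,(dz/d\zeta)^6$ is real on the diameter and extends
holomorphically by reflection. It is not identically zero, because $\Omega$ is connected.
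Hence $m$ has finitely many zeros, all of finite order.

It follows that the closures of the open sets $\{f\neq0\}$ and $\{g\neq0\}$ cover $\Gamma$.
All derivatives of $g$ vanish on the first closure, and all derivatives of $f$ on the second.
A common point would be a zero of infinite order of $m$. So the closures are disjoint, and each
$\Gamma_j$ is contained in one of them.
\end{proof}

\begin{lemma}\label{lem: quadric}
Let $N=1$ and let $Q$ be a non-degenerate multiplier. After adding an imaginary constant to
$\Phi$, the function $Q(\Phi,\Phi)$ is a real constant in $\Omega$.
\end{lemma}

\begin{proof}
Put $\widehat\Phi=iQ(\Phi,\Phi)$ and $\widehat M=2iQ(\Phi,M)$. Then $\widehat\Phi$ is holomorphic
and $\bar\partial\widehat M=\widehat\Phi'$. On $\Gamma$, since $Q(h,h)=0$,
\[ \widehat M=-4i\bar\tau^2Q(h+ir,h)=4\bar\tau^2Q(h,r)=-2\bar\tau^2\re\widehat\Phi . \]
As $\Gamma_1$ is the whole boundary of $\Omega$, Cauchy's theorem gives
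$\int_{\Gamma_1}\widehat\Phi\,dz=0$. Thus $(\widehat\Phi,\widehat M)$ is a scalar solution of
\eqref{eq: system}. By Lemma~\ref{lem: complex}, $\widehat\Phi=\dual{\Phi}{A}+ic$ for some
$A\in\Sym$ and $c\in\RR$. Choose $B\in\Sym$ with $\dual{\cdot}{A}=2Q(\cdot,B)$. Then
$Q(\Phi+iB,\Phi+iB)=c-Q(B,B)$.
\end{proof}

\begin{remark}
The pair $(\widehat\Phi,\widehat M)$ is modelled on the complex form of Eshelby's conservation law,
see \cite{BR}. What is particular to a critical design is that this conserved field is free of
traction, so that it solves the cellular problem again.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{th: sign}]
We use repeatedly that $h_A\not\equiv0$ on $\Gamma$ when $A\neq0$ (Lemma~\ref{lem: complex}).
In particular, $h(\Gamma_1)$ spans $\Sym$ when $N=1$.

\smallskip
(i) If $Q$ were semidefinite, $\pm Q(h,h)$ would be a sum of squares $h_A^2$ with $A\neq0$, and
could not vanish on $\Gamma$. If $Q$ is indefinite and degenerate, then $Q(h,h)=h_Ah_B$ with
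$A,B\neq0$, and $2m=h_A\partial_nh_B+h_B\partial_nh_A$. Take an arc where $h_B\neq0$, so that
$h_A=0$ there. If $m$ vanished on this arc, so would $\dual{\Phi'}{A}$, by \eqref{eq: CR}, and
$h_A$ would vanish identically. Hence $m\not\equiv0$. By Lemma~\ref{lem: dichotomy},
\begin{equation}\label{eq: unstressed}
\text{on each }\Gamma_j,\quad h_A\equiv0\quad\text{or}\quad h_B\equiv0 .
\end{equation}
This is impossible when some $h(\Gamma_j)$ spans $\Sym$. Finally, the determinant is an odd
function on the forms on a three-dimensional space. So a plane of multipliers would contain a
non-zero degenerate one.

\smallskip
(ii) By Lemma~\ref{lem: quadric}, we may assume that $Q(h,r)=0$ and that $Q(h,h)-Q(r,r)$ is
constant in $\Omega$. At a point where $Q(h,h)<0$, the signature forces $Q(r,r)\geqslant0$, so the
constant is negative. We scale $Q$ by a positive factor to make it $-1$. Choose coordinates on
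$\Sym$ with $Q(x,x)=x_1^2+x_2^2-x_0^2$, and write $x_\pm=x_1\pm ix_2$. Then
$\Phi_+\Phi_-=\Phi_0^2-1$, and we can define
\begin{equation}\label{eq: ab}
a=\frac{\Phi_+}{\Phi_0+1}=\frac{\Phi_0-1}{\Phi_-},\qquad
b=\frac{\Phi_+}{\Phi_0-1}=\frac{\Phi_0+1}{\Phi_-} .
\end{equation}
In each pair, the two quotients are never both of the form $0/0$. So $a$ and $b$ are smooth maps
from $\overline\Omega$ to the Riemann sphere, meromorphic in $\Omega$. They never coincide:
$b-a=2/\Phi_-$, and where $\Phi_-=0$ exactly one of them is infinite. From
$(\Phi_0,\Phi_+,\Phi_-)=(a+b,2ab,2)/(b-a)$ we obtain
\begin{equation}\label{eq: hab}
\begin{gathered}
h_0=\frac{|b|^2-|a|^2}{|b-a|^2},\qquad
h_+=\frac{a(|b|^2-1)+b(1-|a|^2)}{|b-a|^2},\\
Q(h,h)=\frac{(1-|a|^2)(1-|b|^2)}{|b-a|^2}.
\end{gathered}
\end{equation}
Let $f=(1-|a|^2)/(1+|a|^2)$ and $g=(1-|b|^2)/(1+|b|^2)$. The chordal distance between $a$ and $b$
is bounded below, so \eqref{eq: hab} gives $fg=0$ and $|h|\leqslant C(|f|+|g|)$ on $\Gamma$.

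Since $h\not\equiv0$ on $\Gamma$, one of $f,g$ is non-zero on some arc. Reversing the signs of
all coordinates exchanges $a$ and $b$, so we may assume that it is $g$. On this arc $|a|=1$ and
$h_0\neq0$. Now, on any arc where $a=e^{i\alpha}$ with $\alpha$ real, we have
$h_\pm=a^{\pm1}h_0$. Differentiating $\Phi_\pm=a^{\pm1}(\Phi_0\pm1)$ gives
\begin{equation}\label{eq: contact}
\tfrac12\bigl(a^{-1}\Phi_+'+a\,\Phi_-'\bigr)-\Phi_0'=a'/a ,
\end{equation}
and therefore, by \eqref{eq: CR},
\begin{equation}\label{eq: m}
m\,ds=-\im Q(h,d\Phi)=-h_0\,d\alpha .
\end{equation}
If $\alpha$ were constant on our arc, $a$ would be constant in $\Omega$. The identity
$a^{-1}\Phi_+-a\Phi_-=2$ would then give $h_2\cos\alpha-h_1\sin\alpha\equiv0$, which is
impossible. Hence $a$ is not constant and $m\not\equiv0$. Lemma~\ref{lem: dichotomy} now shows
that $|a|=1$ on all of $\Gamma$, so \eqref{eq: m} holds on all of $\Gamma$.

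By \eqref{eq: ab}, $\Phi_0=1$ at the zeros of $a$ and $\Phi_0=-1$ at its poles. Let $\delta$ be the
total number of these zeros and poles, with multiplicities. It is positive, by the maximum
principle. The residue theorem yields
\[ \int_\Gamma m\,ds=-\re\Bigl(\frac1i\int_\Gamma\Phi_0\,\frac{da}{a}\Bigr)=-2\pi\delta<0 . \]

\smallskip
(iii) We use coordinates as in (ii). By (H), $|h_+|=\epsilon_jh_0>0$ on $\Gamma_j$, with a constant
sign $\epsilon_j$. Thus $m/|h_+|=\partial_n|h_+|-\epsilon_j\partial_nh_0$ there. The function
$|h_+|$ is subharmonic in $\Omega$ and smooth near $\Gamma$. By \eqref{eq: CR},
\[ \int_\Gamma\frac{m}{|h_+|}\,ds=\int_\Gamma\partial_n|h_+|\,ds=-\int_\Omega\Delta|h_+|\leqslant0 . \]
Near $\Gamma$ we have $\Delta|h_+|=|h_+|\,|\nabla\arg h_+|^2$. In case of equality, a non-trivial
real combination of $h_1$ and $h_2$ would vanish on an open set, hence everywhere. So the
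inequality is strict.
\end{proof}

\subsection{Quadrature domains}

The same computation shows that critical holes have a very special geometry.

\begin{theorem}\label{th: quadrature}
Under the hypotheses of Theorem~\ref{th: sign}\,\textup{(ii)}, the curve $\Gamma$ is real-analytic.
There is a meromorphic function $S$ on the perforated plane, with finitely many poles per cell,
such that $\bar z-S$ is periodic and vanishes on $\Gamma$. Consequently
\[ \int_\Omega F=\pi\sum\operatorname{Res}(SF) \]
for every holomorphic $F\in C^\infty(\overline\Omega)$.
\end{theorem}

\begin{proof}
Put $X=\frac12(a^{-1}M_++aM_-)-M_0$. It vanishes on $\Gamma$, where $M_\pm=a^{\pm1}M_0$.
By \eqref{eq: contact}, $\bar\partial X=a'/a$. Hence $S=\bar z-aX/a'$ is meromorphic, and
$\bar z-S$ is periodic. Since $|a|=1$ on $\Gamma$, the function $a$ extends by reflection in boundary
charts. So $a'$ has finitely many zeros in $\overline\Omega$, all of finite order.

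Near $\Gamma$, the holomorphic function $a'S=\bar za'-aX$ is smooth up to the boundary, where it
equals $\bar za'$. Its Taylor series in a boundary chart is a series in $\zeta$ alone, determined by
these boundary values. So it vanishes at least to the order of $a'$, and $S$ is continuous up to
$\Gamma$ with $S=\bar z$ there. Then $\overline{S(z(\bar\zeta))}$ continues each boundary chart
holomorphically across the diameter, so $\Gamma$ is analytic. The last formula is Stokes' theorem
for $(\bar z-S)F\,dz$, with small discs around the poles removed.
\end{proof}

Thus $\Omega$ is a periodic version of the quadrature domains of \cite{AS,Gus}, and $S$ is its
Schwarz function.

\section{Application to the optimization of auxetic materials}
\label{sec: auxetic}

\subsection{The minimax problem}

For a unit vector $\e$, put $A_\e=\e\otimes\e$. As in \cite{BLT}, the Poisson ratio in the direction
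$\e$ and the objective functional are
\[ \nu_\e=-\frac{\dual{\DH A_\e}{I-A_\e}}{\dual{\DH A_\e}{A_\e}},\qquad
   J(\Omega)=\max_{\e\in V}\nu_\e . \]
Here $V$ is any non-empty closed set of directions, finite or not. By the effective bulk modulus we
mean $1/\dual{\DH I}{I}$.

\begin{theorem}\label{th: main}
Let $\Omega$ be a design with $J(\Omega)<1$.
\begin{itemize}
\item[(i)] If $N=1$, or if \textup{(H)} holds, there are $v_1,v_2\in C^\infty(\Gamma)$ and $c>0$
such that
\[ J(\Omega_{tv_1+t^2v_2})\leqslant J(\Omega)-c\,t^2\quad\text{for all small }t>0 . \]
\item[(ii)] If \textup{(H)} holds, the same decrease is achieved along a smooth path, in a
finite-dimensional space of deformations, on which the effective bulk modulus is constant.
\end{itemize}
\end{theorem}

We first rewrite the problem in terms of quadratic forms. Put $\nu=J(\Omega)$ and
\[ Q_\e(x,x)=(1-\nu)\dual{x}{A_\e}^2-\dual{x}{A_\e}\tr x . \]
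With $\nu$ kept fixed, every design satisfies
\begin{equation}\label{eq: Qe}
Q_\e[\DH]=(\nu_\e-\nu)\dual{\DH A_\e}{A_\e},\qquad Q_\e[\tens R]=-\tfrac12,\qquad
Q_\e[\Pi]=\tfrac12(1-\nu).
\end{equation}
Call $\e\in V$ \emph{active} if $\nu_\e(\Omega)=\nu$. Let $\mathcal K$ be the convex hull of the
active forms $Q_\e$, which is compact. We call $\Omega$ \emph{stationary} if $\mathcal K$ contains a
multiplier. This is the Karush--Kuhn--Tucker condition for the minimax problem.

\begin{proof}[Proof of Theorem~\ref{th: main}]
Suppose that a path of designs has compliance $\DH+\epsilon\tens B+o(\epsilon)$, with
$Q_\e[\tens B]<0$ for every active $\e$. Then $Q_\e[\tens B]$ is uniformly negative on a
neighbourhood of the active set, and $Q_\e[\DH]$ is uniformly negative on the rest of $V$.
By \eqref{eq: Qe}, $J\leqslant\nu-c\epsilon$ along the path. It suffices to find such a path with
$\epsilon=t$ or $\epsilon=t^2$.

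Let $\mathcal M$ be the space of multipliers in case (i). In case (ii), let it be the space spanned
by the multipliers and the form $(\tr x)^2$.

Suppose first that $\mathcal K\cap\mathcal M=\varnothing$. By separation, there is a tensor
$\tens B$ annihilated by $\mathcal M$ with $Q[\tens B]<0$ for all $Q\in\mathcal K$. Then
$\tens B=\tens G'(v_1)$ for some $v_1$, and we take $v_2=0$.

Otherwise, there is a multiplier $Q=\widetilde Q+\lambda(\tr x)^2$ with $\widetilde Q\in\mathcal K$,
and $\lambda=0$ in case (i). It is non-negative on the plane of trace-free matrices, and
$Q[\Pi]>0$. By Theorem~\ref{th: sign}\,(i), it has signature $(+,+,-)$ and spans the space of
multipliers. In case (i), formulae \eqref{eq: DH} and \eqref{eq: Qe} also give
\begin{equation}\label{eq: mean}
\int_\Omega Q(h,h)=Q[\DH]+2(1+\nu_0)\,Q[\tens R]=-(1+\nu_0)<0 .
\end{equation}
So part (ii) or part (iii) of Theorem~\ref{th: sign} applies. By Corollary~\ref{cor: negative}, there
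is $v_1$ with $\tens G'(v_1)=0$ and $\E(v_1)<0$. We scale it so that $\E(v_1)=-Q[\Pi]$.
Write $\tens G(\Omega_{tv_1})=\tens G+t^2\tens B_1+O(t^3)$. Then $Q[\tens B_1+\Pi]=0$, so there is
$v_2$ with $\tens G'(v_2)=-\tens B_1-\Pi$. Consequently
\[ \DH(\Omega_{tv_1+t^2v_2})=\DH(\Omega)-t^2\,\Pi+O(t^3), \]
and $\tens B=-\Pi$ has the required property, by \eqref{eq: Qe}.

In case (ii), both alternatives give $\dual{\tens BI}{I}=0$. Moreover
$\dual{\tens G'(1)I}{I}=\int_\Gamma h_I^2\,ds>0$. By the implicit function theorem, we can keep
$\dual{\DH I}{I}$ exactly constant by adding to the deformation a constant function, which depends
smoothly on $t$ and is $o(\epsilon)$.
\end{proof}

\begin{corollary}
A stationary design with one hole and $J<1$ is a periodic quadrature domain with analytic boundary.
It has at least two non-parallel active directions.
\end{corollary}

\begin{proof}
The first assertion follows from \eqref{eq: mean} and Theorem~\ref{th: quadrature}. The second holds
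because each $Q_\e$ is non-zero and has rank at most two.
\end{proof}

\begin{remark}\label{rem: several}
For $N\geqslant2$ we have not removed (H), but the proofs give the following without it. Let $\Omega$
be stationary, with $J<1$ and with multiplier $Q\in\mathcal K$. If $Q$ is degenerate, then
\eqref{eq: unstressed} holds, and $m$ vanishes somewhere because $\partial_nh$ has zero mean on each
$\Gamma_j$. If $Q$ is non-degenerate, then either $h$, and with it $m$, vanishes at a point of
$\Gamma$, or the proof of Theorem~\ref{th: sign}\,(iii) applies. So $\min_\Gamma m\leqslant0$ in all
cases. As in Corollary~\ref{cor: negative}, the form $\E$ is then never coercive in $L^2(\Gamma)$ on
the kernel of $\tens G'$.
\end{remark}

\begin{remark}
Much is known about which tensors are attainable. Poisson ratios approaching $-1$ were obtained in
\cite{Mil}, and recent constructions combine them with a large shear modulus \cite{Bog,Chen}. For the
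compliance under a single shear-like load at given volume, no periodic microstructure is globally
optimal \cite{AA}, and the best single cavity found in \cite{CGMS} has corners. These are the closest
results known to us. They concern global optima, whereas Theorem~\ref{th: main} excludes local ones
at every level below $1$.
\end{remark}

\subsection{An explicit hexagonal family}

In this subsection it is convenient to normalize the size of the hole instead of the area of the
cell. Then $\tens G$ is the cell average of $h\otimes h$. We keep the notation $\E$ for the integral
in Proposition~\ref{prop: second}, which is a positive multiple of the second variation.

For small $k>0$ and $j=0,1$, put
\[ \mathcal A_j=\int_0^1\frac{x^{j-2/3}\,dx}{(1-x)^{1/2}(1-k^2x)^{3/2}},\qquad
   \mathcal B_j=\mathrm{f.p.}\!\int_0^1\frac{x^{j-1/3}\,dx}{(1-x)^{3/2}(1-k^2x)^{1/2}}, \]
where f.p.\ is Hadamard's finite part. Define $p$ by
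\begin{equation}\label{eq: p}
k^{2/3}(\mathcal A_0+pk\mathcal A_1)+p\mathcal B_0+k\mathcal B_1=0 .
\end{equation}
As $k\to0$, $\mathcal A_0$ and $\mathcal B_0$ tend to the non-zero values $B(\frac13,\frac12)$ and
$B(\frac23,-\frac12)$ of the beta function. Hence $p=O(k^{2/3})$. The surface
\[ \Sigma=\{(a,y)\in\CC^2:\ y^2=a^3-k,\ |a|\leqslant1\} \]
is a torus with one disc removed. It carries the nowhere vanishing holomorphic form
\begin{equation}\label{eq: dz}
dz=-\frac{(1+pa^3)\,da}{2y\,(1-ka^3)^{3/2}} .
\end{equation}
We assume that $V$ consists of all directions, or of at least three directions equally spaced
modulo $180^\circ$.

\begin{theorem}\label{th: family}
The following holds for all sufficiently small $k>0$.
\begin{itemize}
\item[(i)] The periods of \eqref{eq: dz} form a hexagonal lattice, and $z$ maps the interior of
$\Sigma$ conformally onto a design $\Omega^k$ with one hole. This design is critical, satisfies
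\textup{(H)} and has an isotropic homogenized tensor. Its hoop stresses are exactly the functions
\[ \frac{|1-ka^3|^2}{|1+pa^3|^2}\,(c_0+c_1\re a+c_2\im a),\qquad|a|=1,\quad c_0,c_1,c_2\in\RR . \]
\item[(ii)] The design $\Omega^k$ is stationary for $J$ when $\nu_0$ takes a certain value
$\nu_0(k)$, which tends to $1/3$ as $k\to0$.
\item[(iii)] Let $\nu_0$ be arbitrary, and let $\mathcal X\subset C^\infty(\Gamma)$ be any
finite-dimensional space of functions with $\int_\Gamma vn\,ds=0$. Among the designs $\Omega^k_v$,
$v\in\mathcal X$, which have the same effective bulk modulus as $\Omega^k$, the design $\Omega^k$ is a
strict local maximizer of $\min_{\e\in V}\nu_\e$.
\end{itemize}
\end{theorem}

The condition on $\mathcal X$ only serves to exclude translations. Part (iii) should be compared with
Theorem~\ref{th: main}\,(ii).

\begin{proof}[Proof of \textup{(i)}]
The curve $\partial\Sigma$ is parametrized by $a=\xi^2$, $y=\xi^3(1-k\xi^{-6})^{1/2}$, $|\xi|=1$.
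Conjugating \eqref{eq: dz} along it gives $d\bar z=dS$, where
\[ dS=\frac{a\,(a^3+p)\,da}{2y^3(1-ka^3)^{1/2}} . \]
This form has double poles at the three points where $y=0$. It has no residues, since it is odd in $y$.

Let $\omega=e^{2\pi i/3}$. The automorphism $(a,y)\mapsto(\omega a,y)$ multiplies $dz$ by $\omega$ and
$dS$ by $\bar\omega$. Let $\mathcal C$ be the lift of a loop around the broken line from
$\omega k^{1/3}$ through $0$ to $k^{1/3}$. Together with its image under the automorphism, it generates
$H_1(\Sigma)$. Collapsing $\mathcal C$ onto the broken line and putting $a^3=kx$, we find, for one
orientation,
\[ \int_{\mathcal C}dz=\frac{i(1-\omega)}{3k^{1/6}}\,(\mathcal A_0+pk\mathcal A_1)=:\lambda,\qquad
   \int_{\mathcal C}dS=\frac{i(1-\bar\omega)}{3k^{5/6}}\,(p\mathcal B_0+k\mathcal B_1). \]
Thus the period lattice is $\Lambda=\lambda\ZZ[\omega]$, with $|\lambda|$ of order $k^{-1/6}$.
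Equation \eqref{eq: p} says that $\int_{\mathcal C}dS=\bar\lambda$. So $d\bar z-dS$ has a single-valued
primitive $\bar z-S$ which vanishes on $\partial\Sigma$.

With a suitable constant of integration, $z=1/\xi+o(1)$ uniformly in a fixed annulus around $|\xi|=1$.
Hence $z(\partial\Sigma)$ bounds a nearly round disc $T_1$, and a collar of $\partial\Sigma$ is mapped to
its exterior. Gluing $T_1$ to $\Sigma$, we obtain a local homeomorphism from a closed torus to
$\CC/\Lambda$. It is a covering which is surjective on fundamental groups, hence a homeomorphism.
This defines $\Omega^k$. The automorphism acts on it as a rotation by $120^\circ$, so $\DH$ is isotropic.

Put $\rho=(1-ka^3)(a^3-k)/\bigl((1+pa^3)(a^3+p)\bigr)$, which on $\Gamma$ is the positive factor in the
statement, and
\[ \ell=(\ell_0,\ell_1,\ell_2)=\Bigl(1,\ \frac{a+a^{-1}}2,\ \frac{a-a^{-1}}{2i}\Bigr). \]
Let $\Phi_j$ be the holomorphic function of $a$ in the closed unit disc with $\re\Phi_j=\rho\ell_j$ on
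the circle and $\im\Phi_j(0)=0$. With primes denoting $d/dz$, put
\begin{equation}\label{eq: M}
M_j=(\bar z-S)\,\Phi_j'-2\rho\,\ell_j\,S'
   =(\bar z-S)\,\Phi_j'+2a\ell_j\Bigl(\frac{1-ka^3}{1+pa^3}\Bigr)^2 .
\end{equation}
The derivative $\Phi_j'$ contains the factor $y$, which cancels the simple poles of $S$. So $M_j$ is
smooth, and $(\Phi_j,M_j)$ solves \eqref{eq: system}. By Lemma~\ref{lem: complex}, these are the
cellular solutions for some loads $A_0,A_1,A_2$, which form a basis of $\Sym$. In the coordinates
$x_j=\dual{x}{A_j}$ we have $h=\rho\ell$ on $\Gamma$. Hence (H) holds, and
$Q(x,x)=x_1^2+x_2^2-x_0^2$ is a multiplier.
\end{proof}

\begin{proof}[Proof of \textup{(ii)}]
By the rotational symmetry, $A_0$ is a multiple of $I$, while $A_1$ and $A_2$ are trace-free,
orthogonal and of equal norm. As $k\to0$, $(\Phi_0,\Phi_1,\Phi_2)\to(1,a,-ia)$ in $C^\infty$ of the closed
disc. For each $\epsilon>0$ the area of $\{|a|\geqslant\epsilon\}$ remains bounded, while that of the cell
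tends to infinity. Therefore $\tr A_0\to1$, $\dual{\tens GA_0}{A_0}\to1$, and
$\dual{\tens GA_j}{A_j}\to0$ for $j=1,2$.

To find $|A_1|$, let $\mu$ be the cell average of $M_1$. Since $M_1=8\partial^2U_{A_1}$ and $\tr A_1=0$
(see Appendix~\ref{sec: cell}), we have $|\mu|^2=8|A_1|^2$, and $\mu\lambda$ is the period of
$8\partial U_{A_1}$ along $\mathcal C$. Integrating by parts in \eqref{eq: M},
\[ \mu\lambda=\int_{\mathcal C}M_1\,dz+2\re\Phi_1\,d\bar z
 =\int_{\mathcal C}\Phi_1\,dS+\bar\Phi_1\,d\bar z+(1+a^2)\Bigl(\frac{1-ka^3}{1+pa^3}\Bigr)^2dz . \]
Let $\mathcal C$ lie over $k^{1/3}$ times a fixed loop. Then $a$ and $\Phi_1$ are $o(1)$ on
$\mathcal C$, and $\int_{\mathcal C}(|dz|+|dS|)=O(|\lambda|)$. Hence $\mu\to1$. It follows that $Q$ is a
positive multiple of
\[ |\Pi x|^2-\varkappa\,(\tr x)^2,\qquad\text{with }\varkappa\to2 . \]
Write $\gamma(\tens B)=\tr(\Pi\tens B)$ and $\beta(\tens B)=\dual{\tens BI}{I}$. We have also shown that
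$\gamma(\tens G)\to0$ and $\beta(\tens G)\to4$.

All directions are active, and the average of $Q_\e$ over $V$ is
\begin{equation}\label{eq: average}
\tfrac14\bigl[(1-\nu)\,|\Pi x|^2-(1+\nu)(\tr x)^2\bigr].
\end{equation}
This form annihilates $\DH$, so $(1-\nu)\gamma(\DH)=(1+\nu)\beta(\DH)$, and in particular $|\nu|<1$.
It is a multiple of $Q$ exactly when $\gamma(\DH)=\varkappa\beta(\DH)$. Since $\gamma(\tens R)=-1$ and
$\beta(\tens R)=1$, this condition reads
\[ 2(1+\nu_0)=\frac{\varkappa\,\beta(\tens G)-\gamma(\tens G)}{1+\varkappa} . \]
The right-hand side does not depend on $\nu_0$ and tends to $8/3$.
\end{proof}

\begin{proof}[Proof of \textup{(iii)}]
We use the operators $P$ and $K$ of Appendix~\ref{sec: derivatives}, where $Lv=Q(h,K(hv))$.

\emph{Step 1: $L$ has finite rank.} Let $\phi$ be holomorphic on $\Sigma$ and vanish where $y=0$. Then
$W=-\frac12\re((\bar z-S)\phi)$ is smooth, and $\Delta W=-2\re\phi'$ belongs to $\mathcal H$ by
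\eqref{eq: stokes}. On $\Gamma$ we have $S'=-\bar n^2$, so $W=0$ and $\partial_nW=-\re(\phi\bar n)$.
Hence $K(\re(\phi\bar n))=-2\re\phi'$.

Apply this to $\phi=g\ell_j$, where $g=ay^2F\,dz/da$ and $F$ is a polynomial in $a$ and $y$. On $\Gamma$
the vector $\ell$ is real, and $u:=\re(g\bar n)=-|dz/da|\re(y^2F)$. We get
\[ K(u\ell)=-2\re(g')\,\ell-2\re(g\bar\tau)\,\partial_s\ell , \]
which is $Q$-orthogonal to $\ell$. So $L$ annihilates $\chi\re(y^2F)$, where $\chi=2|dz/da|/\rho$.
Note that $\chi\to1$ in $C^\infty$ as $k\to0$.

Define an operator $E$ on real $L^2$ functions of $\xi$ as follows. It fixes $\re(c\xi^j)$ for
$j\in\{0,1,\dots,5,7\}$. For the other $j$, it sends $\re(c\xi^j)$ to $\re(cy^2\xi^{j-6})$ if $j$ is even,
and to $\re(cy^3\xi^{j-9})$ if $j$ is odd. In these two cases $\xi^j$ is multiplied by $1-k\xi^{-6}$ and by
$(1-k\xi^{-6})^{3/2}$, respectively. So $E$ differs from the identity by $O(k)$ in norm. Every $v$ can
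therefore be written as $\chi Ew$. If $w^\flat$ is the part of $w$ in the thirteen-dimensional space of
fixed modes, the symmetry of $L$ gives
\[ \int_\Gamma v\,Lv\,ds=\int_\Gamma\chi w^\flat\,L(\chi w^\flat)\,ds . \]

\emph{Step 2: the limit of $K$.} Let $f_k\to f$ in $C^\infty$, where $f=\sum\hat f_j\xi^j$ is a real
trigonometric polynomial. We claim that
\begin{equation}\label{eq: limit}
\int_\Gamma f_k\,Kf_k\,ds\longrightarrow2\pi\sum_j\kappa_j|\hat f_j|^2,\qquad
\kappa_j=2\max(|j|-1,0).
\end{equation}
We use the two principles in \eqref{eq: principles}, with polar coordinates $(\varrho,\theta)$. Outside
the unit disc, the datum $e^{ij\theta}$ corresponds to
$W=\frac12(\varrho^{-|j|}-\varrho^{2-|j|})e^{ij\theta}$ for $|j|\geqslant2$, to
$W=\frac12\varrho^{-1}e^{ij\theta}$ for $|j|=1$, and to $W=-\log\varrho$ for $j=0$. In each case
$\Delta W=\kappa_j\varrho^{-|j|}e^{ij\theta}$, which gives the energy on the right of \eqref{eq: limit}.

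For the upper bound, cut off $W$ at a large fixed radius $R$, at a cost $O(R^{-2}\log^2R)$. Then correct
its Cauchy data on $\Gamma$ by a function supported near $\Gamma$ which is $o(1)$ in $H^2$.
For the lower bound, test with $\Delta W$, after replacing each power $z^{-j}$, $j\geqslant2$, by the
multiple of $\wp^{(j-2)}$ with the same principal part. Here $\wp$ is the Weierstrass function of
$\Lambda$. The resulting function lies in $\mathcal H$ by \eqref{eq: stokes}, and the replacement error
is $O(|\lambda|^{-1})$ in $L^2$ of the cell centred at $0$. This proves \eqref{eq: limit}.

\emph{Step 3: conclusion.} Apply \eqref{eq: limit} to the three functions $\rho\chi w^\flat\ell_j$.
In the limit, $L$ multiplies the mode $j$ by $\frac12(\kappa_{j+2}+\kappa_{j-2})-\kappa_j$. This number
equals $2$ for $|j|\leqslant1$, $1$ for $|j|=2$, and $0$ otherwise. Near $\Gamma$ we have
$Q(h,h)\to|z|^{-4}-1$ in $C^1$, so $m\to-2$ uniformly. Since $w^\flat$ ranges over a fixed
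finite-dimensional space, we obtain, uniformly in $w$,
\[ \E(v)=-2\pi\sum_{|j|=2}|\hat w_j|^2-4\pi\sum_{|j|\geqslant3}|\hat w_j|^2+o(1)\|w\|^2 . \]
The conditions $\int_\Gamma h_I^2v\,ds=0$ and $\int_\Gamma vn\,ds=0$ force $\hat w_0$ and $\hat w_{\pm1}$
to be $o(1)\|w\|$. So, for small $k$, they imply $\E(v)\leqslant-\frac12\int_\Gamma v^2\,ds$.

Thus $Q[\tens G]$ has zero gradient on $\mathcal X$, and its Hessian is negative definite on the kernel of
the linearized constraint. Hence $v=0$ is a strict local maximizer of $Q[\tens G]$, and so of
$\gamma(\DH)$, at fixed $\beta(\DH)$. For small admissible $v\neq0$, the form \eqref{eq: average} is then
negative on $\DH(\Omega^k_v)$. By \eqref{eq: Qe}, $\nu_\e(\Omega^k_v)<\nu$ for some $\e\in V$.
\end{proof}

\begin{remark}
The best known explicit periodic holes are those of Vigdergauz \cite{Vig,GK}. They have constant hoop
stress under one load, and minimize the corresponding energy at given volume. The designs $\Omega^k$ are
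characterized instead by a relation among three loads. The use of \eqref{eq: dz} to build a quadrature
domain follows the Schottky double approach of \cite{Gus}. The explicit solvability in \eqref{eq: M} is a
periodic counterpart of Muskhelishvili's method for rational conformal maps \cite{Mus}.
\end{remark}

\section{Conclusions and future development}
\label{sec: conclusion}

With one smooth hole per cell, the largest Poisson ratio has no local minimum with value less than $1$.
A design that is optimal within some finite set of shape parameters can always be improved by adding two
more. If a descent method stops at a smooth design, this is due to the discretization, to the stopping
rule, or to a stationary point that can be left at second order. This agrees with the degeneration
observed in \cite{BLT}, although it does not identify the singular limit of the shapes. The opposite
problem behaves differently, as the family $\Omega^k$ shows.

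The main open point is the removal of (H) for several holes. By Remark~\ref{rem: several}, a
counterexample would need either a boundary point that no load can stress, or two loads such that every
hole is left unstressed by one of them. Our one-hole argument stops at Lemma~\ref{lem: quadric}, because
the integrals of $\widehat\Phi\,dz$ around the individual holes need not vanish. Holes with corners or
cracks, volume constraints and three-dimensional cells are also not covered.

\appendix

\section{The cellular problem in complex form}
\label{sec: cell}

Admissible stresses with mean $A$, extended by zero in the holes, are the fields
$\operatorname{cof}\nabla^2U$, where $U\in H^2_{\rm loc}(\RR^2)$ is affine on every hole and
$U-\frac12x\cdot(\operatorname{cof}A)x$ is periodic. Twice the complementary energy density is
$(\tr\sigma)^2-2(1+\nu_0)\det\sigma$, and the mean of $\det\nabla^2U$ is $\det A$. Hence the Airy
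function $U_A$ of $\sigma_A$ minimizes $\int_\Omega(\Delta U)^2$, we have $h_A=\Delta U_A$, and
\eqref{eq: DH} follows. By elliptic regularity, $U_A$ is smooth up to $\Gamma$.

Let $\mathcal W$ be the space of real periodic $H^2$ functions which are affine on each hole, and put
\[ \mathcal H=\Bigl\{g\in C^\infty(\overline\Omega):\ \int_\Omega g\,\Delta W=0\ \text{ for all }
   W\in\mathcal W\Bigr\}. \]
An admissible $U$ which is smooth up to $\Gamma$ is the minimizer if and only if $\Delta U\in\mathcal H$.
For holomorphic $\Phi\in C^\infty(\overline\Omega)$ and $W\in\mathcal W$, Stokes' theorem gives
\begin{equation}\label{eq: stokes}
\int_\Omega\Phi\,\Delta W=4\int_\Omega\bar\partial(\Phi\,\partial W)
 =\frac2i\sum_j\partial W|_{T_j}\int_{\Gamma_j}\Phi\,dz .
\end{equation}
The following is a periodic form of the Kolosov--Muskhelishvili representation \cite{Mus}.

\begin{lemma}\label{lem: complex}
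For each $A\in\Sym$, system \eqref{eq: system} has a scalar solution $(\Phi_A,M_A)$ with
$\re\Phi_A=h_A$ and $M_A=8\partial^2U_A$, depending linearly on $A$. Every scalar solution which is smooth
on $\overline\Omega$ equals $(\Phi_A+ic,M_A)$ for some $A\in\Sym$ and $c\in\RR$. If $h_A=0$ on $\Gamma$,
then $A=0$.
\end{lemma}

\begin{proof}
The function $h_A\in\mathcal H$ is harmonic. Testing with $W$ supported near $T_j$ and equal to $1$ on
$T_j$ shows that it has no flux through $\Gamma_j$. So $h_A=\re\Phi_A$, with $\Phi_A$ holomorphic on the
perforated plane. Testing with $W$ linear on $T_j$ and using \eqref{eq: stokes} gives
$\int_{\Gamma_j}\Phi_A\,dz=0$, so $\Phi_A$ has a primitive $\phi$.

For $\lambda\in\Lambda$ we have $\phi(z+\lambda)-\phi(z)=ic(\lambda)z+\text{const}$, with $c(\lambda)$
real. Since translations commute, $c(\lambda_1)\lambda_2=c(\lambda_2)\lambda_1$ for a basis of $\Lambda$.
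Hence $c=0$ and $\Phi_A$ is periodic. Next, $\bar\partial M_A=2\partial h_A=\Phi_A'$. The form
$8\,d(\partial U_A)=M_A\,dz+2h_A\,d\bar z$ vanishes along $\Gamma$, which is the boundary condition in
\eqref{eq: system}.

Conversely, let $(\Phi,M)$ solve \eqref{eq: system}. The form $M\,dz+2\re\Phi\,d\bar z$ is closed and
vanishes along $\Gamma$, so its extension by zero is closed in the plane. This means that the real
symmetric matrix field $H$ given by $\tr H=\re\Phi$ and $H_{11}-H_{22}-2iH_{12}=M/2$, extended by zero,
has curl-free rows. So $H=\nabla^2U$, where $U$ is admissible for some $A$. By \eqref{eq: stokes},
$\Delta U\in\mathcal H$, and thus $\nabla^2U=\nabla^2U_A$.

If $h_A=0$ on $\Gamma$, then $h_A\equiv0$. So $M_A$ is holomorphic and vanishes on $\Gamma$. Hence
$\sigma_A=0$ and $A=0$.
\end{proof}

\section{Shape derivatives}
\label{sec: derivatives}

Given $f\in C^\infty(\Gamma)$, consider the functions $W\in H^2(\Omega)$ such that, on each $\Gamma_j$,
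$W=l_j$ and $\nabla W=\nabla l_j-fn$ for some affine function $l_j$. Let $Pf$ be the Laplacian of a
minimizer of $\int_\Omega(\Delta W)^2$ in this class, and let $Kf$ be the restriction of $Pf$ to $\Gamma$.
Minimizers are characterized by $\Delta W\in\mathcal H$. By Green's formula,
\begin{equation}\label{eq: green}
\int_\Omega g\,Pf=\int_\Gamma gf\,ds\qquad\text{for all }g\in\mathcal H .
\end{equation}
So $K$ is symmetric, and
\begin{equation}\label{eq: principles}
\int_\Gamma f\,Kf\,ds=\min_W\int_\Omega(\Delta W)^2
 =\max_{g\in\mathcal H}\Bigl(2\int_\Gamma fg\,ds-\int_\Omega g^2\Bigr).
\end{equation}

We use two standard facts. First, the map $f\mapsto\Delta W|_\Gamma$, where $\Delta^2W=0$ in $\Omega$ and
$W=0$, $\partial_nW=-f$ on $\Gamma$, is a classical pseudodifferential operator of order one, being a trace
of the Poisson operator of an elliptic boundary problem \cite{BdM}. The free affine functions $l_j$ add
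an operator of finite rank with smooth kernel, so the same is true of $K$. Second, when a smooth domain
depends smoothly on finitely many parameters, so does the solution of the cellular problem, up to the
boundary; see \cite[Chapter~5]{HP} for the method.

\begin{proof}[Proof of \eqref{eq: first} and of Proposition~\ref{prop: second}]
Let a dot denote the derivative at $t=0$ along $\Omega_{tv}$, at a fixed point of space. On $\Gamma_j$, the
function $U_A$ agrees to first order with an affine function, and $\nabla^2U_A=h_A\,n\otimes n$.
Differentiating this contact condition shows that $\dot U_A$ belongs to the above class, with $f=h_Av$.
Differentiating the first and last conditions in \eqref{eq: system} and using \eqref{eq: stokes} shows that
$\dot h_A\in\mathcal H$. Hence $\dot h=P(hv)$. By \eqref{eq: green},
\[ \dot{\tens G}=\int_\Omega(\dot h\otimes h+h\otimes\dot h)-\int_\Gamma h\otimes h\;v\,ds
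   =\int_\Gamma h\otimes h\;v\,ds , \]
which is \eqref{eq: first}.

The same formula holds at every small $t$, with the normal velocity in place of $v$. Apply $Q$ and
differentiate once more. Since $Q(h,h)=0$ on $\Gamma$, only the material derivative of this factor
contributes, and it equals $2Q(h,\dot h)+2mv$. This gives the formula for $\E$, with $Lv=Q(h,K(hv))$.

In any coordinates on $\Sym$, the relation $\sum Q_{ij}h_ih_j=0$ yields
\[ L=\sum_{i,j}Q_{ij}\,h_iKh_j=-\frac12\sum_{i,j}Q_{ij}\,\bigl[h_i,[h_j,K]\bigr], \]
where the $h_i$ act by multiplication. Each commutator with a smooth function lowers the order of a scalar
pseudodifferential operator by one. So $L$ has order $-1$ and is compact on $L^2(\Gamma)$.
\end{proof}

\end{document}
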